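# How Much Does a Shared Representation Save in Pure Exploration with Random Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared $k$-dimensional representation is expected to make best arm identification in $M$ linear bandit tasks of dimension $d$ nearly as cheap as if the representation were known, once $M\gg d\gg k$. We show that this fails when the tasks are drawn at random. For every arm set and every representation, the expected speedup over solving the tasks separately is at most $2$ as $M\to\infty$. The constant $2$ is sharp, although an oracle that knows the representation can gain an arbitrarily large factor. With tolerance $\varepsilon$, the oracle is matched once $M\gg1/\varepsilon$. For a Gaussian representation of $d$ unstructured arms, the speedup is $1+\min\{M/k,\ d/(M\log^2 d)\}$ up to constants, so a large benefit requires *fewer* tasks than dimensions. These results concern the optimal coefficient of $\log(1/\delta)$ at confidence $1-\delta$, which we also characterize on every instance up to a factor independent of $d$ and $M$.

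## 1 Introduction

Multi-task representation learning rests on amortization: the representation is learned once, and its cost is divided among many tasks. Du, Huang and Sun (2023) brought this idea to best arm identification in linear bandits, in a problem they call RepBAI-LB. There are $M$ tasks with parameters $\theta_m=Bw_m\in\mathbb R^d$, where $B\in\mathbb R^{d\times k}$ is unknown, and the learner must find the best arm of every task. For small gaps, their algorithm uses

$$\tilde O\Big(T_{\rm or}\log\frac1\delta+\frac{\mathrm{poly}(d,k)}{\Delta_{\min}^2}\log^4\frac1\delta\Big)$$

samples. Here $T_{\rm or}$ is the complexity for an oracle that knows $B$, and $\Delta_{\min}$ is the smallest gap in any task. Since $M$ does not appear in the second term, they conclude that the oracle is matched when $M\gg d\gg k$.

Their analysis assumes diverse tasks, and the simplest way to obtain diverse tasks is to draw the $w_m$ at random. But then $\Delta_{\min}$ is of order $1/M$, and both terms grow like $M^2$. This could be a weakness of the algorithm or a property of the problem. We therefore ask:

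> *How much can any algorithm gain from a shared representation when the tasks are random?*

Let $T_{\rm ind}$ and $T_{\rm sh}$ be the optimal complexities without and with the low-rank assumption, and call $S=T_{\rm ind}/T_{\rm sh}$ the speedup. Our contributions are the following.

- **Every instance.** We show that $T_{\rm sh}$ equals $T_{\rm or}$ plus the value of one explicit design problem, up to a factor $O(k)$ under the scaling of Du et al. The cost of the representation is divided among an *effective* number of tasks, which can be far smaller than $M$.
- **Random tasks.** For tasks drawn from a density on the unit sphere, $\limsup_M\mathbb E S\le2$. The constant is sharp for all $d>k\ge2$. The learner matches the oracle only when the oracle itself gains nothing. A tolerance $\varepsilon$ restores the oracle rate when $M\varepsilon\to\infty$, and does not when $M\varepsilon\to0$.
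- **Random representations.** For a Gaussian feature extractor, we determine $T_{\rm ind}$ and $T_{\rm sh}$ up to constants for all $d,M\gtrsim k$. The speedup peaks at $M\asymp\sqrt{dk}/\log d$ and is bounded once $M\gtrsim d/\log^2d$.

## 2 Related Work

**Representation Learning.** Hu et al. (2021) and Yang et al. (2022) study regret under a shared linear representation. For pure exploration, the closest work is Du et al. (2023), which Mukherjee et al. (2023) extend to bilinear rewards. Both give upper bounds. Jedra et al. (2024) obtain nearly minimax policy identification in low-rank bandits, and Cai et al. (2026) give sharp rates for estimating a shared subspace. Russo and Proutiere (2023) prove instance-specific bounds for a different structure, in which the best arms of all tasks have a common component. We know of no earlier instance-wise lower bound for RepBAI-LB that accounts for the unknown $B$.

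**Pure Exploration.** The single-task complexity is due to Soare et al. (2014) and Fiez et al. (2019). Garivier and Kaufmann (2016) and Degenne and Koolen (2019) express the optimal complexity as the value of a game. We evaluate that game for rank-constrained alternatives.

Jang et al. (2024) show that, under a Gaussian prior, a gap below $t$ has probability of order $t$, so the prior mean of the single-task complexity is infinite. Our Lemma B.1 is a linear bandit analogue of their estimate. The ratio of a heavy-tailed sum to its largest term was studied by Darling (1952). Neither fact limits what sharing can achieve, since other tasks might help with a near tie. We determine how much they can help.

## 3 Problem Formulation

**Notations.** The arm set $\mathcal X\subset\mathbb R^d$ is finite and spans $\mathbb R^d$. An *allocation* is a map $N:\mathcal X\to[0,\infty)$. We write $|N|=\sum_xN(x)$ and $\|u\|_N^2=\sum_xN(x)(x^\top u)^2$. The symbol $\Rightarrow$ denotes convergence in distribution.

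**Model.** The parameter is $\Theta=[\theta_1,\dots,\theta_M]=BW$. The matrix $B$ has $k\ge2$ orthonormal columns, and the columns of $W$ satisfy $0<\|w_m\|\le1$. Put $L=\max_x\|B^\top x\|$. Sampling arm $x$ in task $m$ returns $x^\top\theta_m$ plus independent $\mathcal N(0,1)$ noise.

For a tolerance $\varepsilon\in[0,1]$, let $g_m(a,x)=(a-x)^\top\theta_m+\varepsilon$. An answer $(a_1,\dots,a_M)$ is *correct* if $g_m(a_m,x)\ge0$ for all $m$ and $x$. Let $\Delta_m$ be the gap between the two best arms of task $m$. RepBAI-LB is the case $\varepsilon=0$, where we require $\Delta_{\min}=\min_m\Delta_m>0$.

**Assumption 3.1 (Diverse Tasks).** The quantity $\gamma:=1/\sigma_{\min}(WW^\top/M)$ is finite.

**Assumption 3.2 (No Persistent Ties).** Each vertex of $\mathrm{conv}(B^\top\mathcal X)$ is the image of only one arm.

Du et al. assume $\gamma=O(k)$. Assumption 3.2 says that almost every $w$ has a unique best arm.

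**Sample Complexity.** Let $\mathcal C$ be a class of parameters containing $\Theta$. Allocations $N_1,\dots,N_M$ *certify* an answer if it is correct for every $\Theta'\in\mathcal C$ with

$$\sum_m\|\theta'_m-\theta_m\|_{N_m}^2<1.\tag{1}$$

Let $T(\mathcal C)$ be the infimum of $\sum_m|N_m|$ over allocations that certify some answer.

Degenne and Koolen (2019, Theorem 1 and Section 5) show that $2T(\mathcal C)$ is the optimal complexity. Every algorithm that is $\delta$-correct on $\mathcal C$ has stopping time $\tau$ with $\liminf_{\delta\to0}\mathbb E\tau/\log(1/\delta)\ge2T(\mathcal C)$, and Sticky Track-and-Stop attains this value on all instances. For $\varepsilon=0$, one removes tied instances from the class, which does not change $T$ for our classes. In that case $\mathbb E\tau\ge2T(\mathcal C)\log\frac1{2.4\delta}$ holds for every $\delta$ (Kaufmann et al., 2016, Lemma 1).

We define $T_{\rm or}\le T_{\rm sh}\le T_{\rm ind}$ using, respectively, the matrices $BW'$, the matrices of rank at most $k$, and all matrices.

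Let $\rho_m$ be the least $|N|$ such that, for some arm $a$ that is correct for task $m$,

$$|(a-x)^\top u|\le g_m(a,x)\,\|u\|_N\qquad\text{for all }x\in\mathcal X,\ u\in\mathbb R^d.\tag{2}$$

For $\varepsilon=0$, this is the complexity of Fiez et al. (2019). Define $\rho^B_m$ in the same way with $u\in\mathrm{range}(B)$, and let $a^B_m$ be an arm attaining it. Varying one column at a time in (1) gives

$$T_{\rm ind}=\sum_m\rho_m,\qquad T_{\rm or}=\sum_m\rho_m^B .$$

## 4 Representation Learning on a Fixed Instance

We need two more design values. For a correct answer $a$, the *joint complexity* $\rho^J(a)$ is the least size of one allocation that serves all tasks:

$$\|w_m\|\,|(a_m-x)^\top u|\le g_m(a_m,x)\,\|u\|_N\qquad\text{for all }m,\ x,\ u.\tag{3}$$

For $\varepsilon=0$ the answer is unique, and we write $\rho^J$. The *latent E-optimal value* $\rho^E_B$ is the least $|N|$ with $\|Bh\|_N\ge\|h\|$ for all $h\in\mathbb R^k$. The eigenvalue assumption of Du et al., with parameter $\omega$, implies $\rho^E_B\le1/\omega$.

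**Theorem 4.1.** *On every instance,*

$$T_{\rm sh}\ \ge\ \min_a\rho^J(a)\ \ge\ \max_m\|w_m\|^2\rho_m .$$

*For every $\eta\in(0,1]$,*

$$T_{\rm sh}\le(1+\eta)^2T_{\rm or}+\eta\rho^E_B\sum_m\|w_m\|^{-2}+\frac{196\gamma}{\eta^3}\Big(\rho^J(a^B)+\min\{T_{\rm or},\,d\max_m\rho^B_m\}+\rho^E_B\Big).$$

**Corollary 4.2.** *If $\varepsilon=0$ and $M\ge\gamma$, then for an absolute constant $C$,*

$$\tfrac12(T_{\rm or}+\rho^J)\ \le\ T_{\rm sh}\ \le\ C(\gamma+L^2\rho^E_B)\,(T_{\rm or}+\rho^J).$$

Define the *effective number of tasks* by

$$M_{\rm eff}=\frac{\sum_m\rho_m}{\max_m\rho_m}.$$

**Corollary 4.3.** *Suppose all $\|w_m\|=1$. Then, with $C$ depending only on $\mathcal X$ and $B$,*

$$S\le M_{\rm eff}\qquad\text{and}\qquad T_{\rm sh}\le\big(1+C\gamma M_{\rm eff}^{-1/4}\big)T_{\rm or}.$$

**Remark 1.** Du et al. take $L=O(1)$ and $\gamma,1/\omega=O(k)$, so Corollary 4.2 is tight within $O(k)$. The $k$-dimensional lower bound that they conjecture is $T_{\rm sh}\ge T_{\rm or}$. It holds by inclusion of classes, but it omits $\rho^J$.

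By Corollary 4.3, their oracle conclusion holds, with leading constant one, when $M_{\rm eff}$ is large. In their experiments all tasks are equally hard, so $M_{\rm eff}=M$.

**Technical Novelty.** For the lower bound, we perturb $B$ by a rank-one matrix aligned with one task. This shows that the samples of all tasks, pooled, must solve that task in the *ambient* dimension. For the upper bound, we factor every low-rank alternative exactly. This controls the product of the errors in $B$ and $w_m$ without loss in the leading constant.

## 5 Representation Learning with Random Tasks

Fix $\mathcal X$ and $B$. Draw $w_1,w_2,\dots$ independently from a continuous positive density on the unit sphere of $\mathbb R^k$. Then $\gamma$ converges almost surely to a finite limit. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and put

$$\Lambda=\sum_{i\ge1}(\Gamma_1/\Gamma_i)^2,\qquad\mathbb E\Lambda=\sum_{i\ge1}\frac2{i(i+1)}=2 .$$

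**Theorem 5.1.** *Let $\varepsilon=0$ and $M\to\infty$.*

*(a) For all $\mathcal X$ and $B$, we have $M_{\rm eff}\Rightarrow\Lambda$ and $\mathbb EM_{\rm eff}\to2$. Hence*

$$\limsup_{M\to\infty}\ \mathbb E\,\frac{T_{\rm ind}}{T_{\rm sh}}\ \le\ 2 .$$

*(b) For all $\mathcal X$ and $B$, the ratio $T_{\rm sh}/T_{\rm or}$ tends to $1$ in probability if and only if $T_{\rm ind}/T_{\rm or}$ does.*

*(c) For all $d>k\ge2$ and $\beta>0$, there are $\mathcal X$ and $B$ with*

$$\liminf_M\mathbb ES\ge2-\beta,\qquad\liminf_M\mathbb P(T_{\rm or}\le\beta T_{\rm sh})\ge1-\beta .$$

**Remark 2.** Unit norms are not essential. Multiply the tasks by i.i.d. radii $r_m\in(0,1]$, independent of their directions. Then $\rho_m$ is multiplied by $r_m^{-2}$, and Theorem 4.1 gives $\limsup\mathbb ES\le2\,\mathbb Er_1^{-2}$. For uniform tasks in the unit ball and $k\ge3$, this is $2k/(k-2)$.

Promises about norms or diversity do not remove the obstruction if they hold with fixed slack. By Lemma A.1, they lower the bound $\max_m\rho_m$, which has order $M^2$, by only a constant.

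**Theorem 5.2.** *Let $\varepsilon=\varepsilon_M\in[0,1]$.*

*(a) If $M\varepsilon\to\infty$, then $T_{\rm sh}/T_{\rm or}=1+O_P((M\varepsilon)^{-1/4})$.*

*(b) If $M\varepsilon\to0$, then $S\le M_{\rm eff}\Rightarrow\Lambda$, and Theorem 5.1(b) still holds.*

Thus no condition on $M$, $d$ and $k$ alone guarantees the oracle rate. The number of tasks must also be large compared with the inverse accuracy.

## 6 Representation Learning with a Random Feature Extractor

We now let all dimensions vary. Take $\mathcal X$ to be the canonical basis of $\mathbb R^d$ and $\Theta=FW$. The matrix $F\in\mathbb R^{d\times k}$ has independent $\mathcal N(0,1)$ entries, and the $w_m$ are independent and uniform on the sphere. For $d\gg k$, the columns of $F/\sqrt d$ are nearly orthonormal. Rescaling $\Theta$ does not change $S$.

**Theorem 6.1.** *Let $\varepsilon=0$ and $\beta\in(0,1)$. There is $C=C(\beta)$ such that, for $k\ge2$ and $d,M\ge Ck$, with probability at least $1-\beta$,*

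$$T_{\rm ind}\asymp\frac{Md}{\log d}+M^2\log d,\qquad T_{\rm sh}\asymp\frac{dk}{\log d}+M^2\log d .$$

*The implied constants depend only on $\beta$. Consequently,*

$$S\ \asymp\ 1+\min\Big\{\frac Mk,\ \frac d{M\log^2d}\Big\}.$$

**Remark 3.** Suppose $d\gg k\log^2d$. The speedup first grows linearly in $M$, as the cost of the representation is amortized. It peaks at order $\sqrt{d/k}/\log d$ and then falls as near ties take over. It never approaches the ratio $d/k$ of the dimensions, and it is bounded throughout the regime $M\gg d$.

## 7 Conclusion and Future Work

For tasks of equal norm, the hardest task must be solved at its full ambient cost. Among many random tasks, that cost is a constant fraction of the total.

Our upper bounds take $\delta\to0$ first, and we do not show that they can be attained efficiently. For $\varepsilon=0$, our lower bounds hold at every $\delta$. Two questions remain open: whether an efficient algorithm attains Corollary 4.2 at moderate confidence, and what the exact limit law of $S$ is for a given arm set.

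# Appendix

The standard facts (T1)–(T4) are stated in Appendix D.

## A Proofs for Section 4

### A.1 Pooling and Factorization

**Lemma A.1 (Pooling).** *If $N_1,\dots,N_M$ certify $a$ among matrices of rank at most $k$, then $N=\sum_jN_j$ satisfies (3). This does not require $B$ to be orthonormal.*

*Suppose they certify $a$ only among such matrices with $\max_j\|\theta_j'-\theta_j\|\le r$. Then $N+r^{-2}U$ satisfies (3), for any allocation $U$ with $\|u\|_U\ge\|u\|$ for all $u$.*

*Proof.* Fix $m$, put $v=w_m/\|w_m\|$, and let $\|u\|_N<1$. The matrices $\Theta'=(B\pm uv^\top)W$ have rank at most $k$, and

$$\sum_j\|\theta_j'-\theta_j\|_{N_j}^2=\sum_j(v^\top w_j)^2\|u\|_{N_j}^2\le\|u\|_N^2<1 .$$

So $a_m$ is correct for $\theta_m\pm\|w_m\|u$, which means $\|w_m\||(a_m-x)^\top u|\le g_m(a_m,x)$. Homogeneity gives (3). For the second claim, $\|u\|_{N+r^{-2}U}<1$ also forces $\|\theta'_j-\theta_j\|\le\|u\|<r$. ∎

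**Lemma A.2 (Factorization).** *Suppose $\|Bh\|_{N_0}\ge\|h\|$ for all $h$. Let $\Theta'$ have rank at most $k$ and satisfy $\frac\gamma M\sum_m\|\theta'_m-\theta_m\|_{N_0}^2<1$. Then there are a matrix $E$ and vectors $h_m$ with*

$$\theta'_m=(B+E)(w_m+h_m),\qquad\|Ev\|_{N_0}\le\|v\|\ \text{ for all }v.$$

*Proof.* Let $W^+=W^\top(WW^\top)^{-1}$, so that $\|W^+\|^2=\gamma/M$. Put $E=(\Theta'-\Theta)W^+$. For $v\ne0$, Cauchy–Schwarz gives

$$\|Ev\|_{N_0}\le\|W^+v\|\Big(\sum_m\|\theta'_m-\theta_m\|^2_{N_0}\Big)^{1/2}<\|v\|\le\|Bv\|_{N_0}.$$

Thus $B+E=\Theta'W^+$ has rank $k$. Its range lies in the range of $\Theta'$, so the two ranges coincide. ∎

### A.2 Proof of Theorem 4.1

The first lower bound is Lemma A.1. For the second, if $N$ satisfies (3), then $N/\|w_m\|^2$ satisfies (2).

For the upper bound, let $N_m^B$, $N^J$ and $N^E$ attain $\rho_m^B$, $\rho^J(a^B)$ and $\rho^E_B$. Let $N^+$ be whichever of $\sum_mN_m^B$ and $(\max_m\rho^B_m)N^G$ has smaller size, with $N^G$ from (T1). Then $\|\cdot\|_{N^B_m}\le\|\cdot\|_{N^+}$ for all $m$. Set $s=3+4/\eta$ and

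$$N_m=(1+\eta)^2N^B_m+\frac\eta{\|w_m\|^2}N^E,\qquad\bar N=N^J+4N^++N^E,\qquad N_0=\frac{s^2}\eta\bar N .$$

Give task $m$ the allocation $N_m+\frac\gamma MN_0$. Since $s\le7/\eta$, the total size is within the stated bound. We show that these allocations certify $a^B$.

Let $\Theta'$ have rank at most $k$ and satisfy (1) for these allocations. Fix $m$, and write $r=\|w_m\|$ and $u=\theta'_m-\theta_m$. By Lemma A.2, $u=Bh+e$ with $\|e\|_{N_0}\le r+\|h\|$.

Put $b=\|Bh\|_{N_m}$. The $N^E$ term of $N_m$ gives $\|h\|\le rb/\sqrt\eta$, and hence

$$\|e\|_{\bar N}\le r(1+b)/s .$$

We have $r\|\cdot\|_{N_m}\le\|\cdot\|_{\bar N}$ and $\|u\|_{N_m}<1$, so $b\le1+(1+b)/s$. Therefore $b\le\frac{s+1}{s-1}$ and $\frac{1+b}s\le\frac2{s-1}$.

Let $g=g_m(a^B_m,x)$. Applying (2) to $Bh$ and (3) to $e$ gives

$$|(a^B_m-x)^\top u|\le g\Big(\frac b{1+\eta}+\frac{1+b}s\Big)\le g\cdot\frac{(s+1)/(1+\eta)+2}{s-1}=g .$$

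So $a^B$ is correct for $\Theta'$. ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 4.2.* The lower bound follows from $T_{\rm sh}\ge\max\{T_{\rm or},\rho^J\}$. Taking $u=\theta_m$ in (2) gives $\|w_m\|^{-2}\le L^2\rho^B_m$. Hence $\gamma\le M\le\sum_m\|w_m\|^{-2}\le L^2T_{\rm or}$. Now use Theorem 4.1 with $\eta=1$, noting that $\gamma\ge1$. ∎

**Lemma A.3.** *There are $c,C>0$ depending only on $\mathcal X$ and $B$ such that*

$$\frac c{(\Delta_m+\varepsilon)^2}\le\rho^B_m\le\rho_m\le\frac{4d}{(\Delta_m+\varepsilon)^2},\qquad\rho^J(a^B)\le C\max_m\rho^B_m .$$

*Proof.* For the upper bound on $\rho_m$, use a best arm and the allocation $4N^G/(\Delta_m+\varepsilon)^2$.

Let $a=a^B_m$ and $g^*_m=\min_{x\ne a}g_m(a,x)\le\Delta_m+\varepsilon$. This minimum is attained at an arm with $B^\top x\ne B^\top a$. Indeed, if another arm has the same image as $a$, its value of $g_m(a,\cdot)$ is $\varepsilon$, and $B^\top a$ is not a vertex. An optimal vertex arm then has value at most $\varepsilon$.

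For such a minimizer $x$, take $u=BB^\top(a-x)$ in (2). This gives $\|B^\top(a-x)\|\le g_m^*L\sqrt{\rho^B_m}$, so $\rho^B_m\ge c/(g^*_m)^2$. Finally, $4N^G/\min_m(g^*_m)^2$ satisfies (3) for $a^B$. ∎

*Proof of Corollary 4.3.* The first claim follows from $T_{\rm sh}\ge\max_m\rho_m$. By Lemma A.3, $T_{\rm or}\ge cM$ and $T_{\rm or}\ge cT_{\rm ind}$, and the last parenthesis in Theorem 4.1 is at most $C\max_m\rho_m$. Thus

$$T_{\rm sh}/T_{\rm or}\le1+C\eta+C\gamma\eta^{-3}/M_{\rm eff}.$$

Take $\eta=M_{\rm eff}^{-1/4}$. ∎

## B Proofs for Section 5

### B.1 Tail of the Single-task Complexity

**Lemma B.1.** *Let $\varepsilon=0$, and let $\rho,\rho^B$ be the complexities of one random task. Then $\mathbb P(\rho>t)\sim ct^{-1/2}$ for some $c>0$. Moreover, one of the following holds:*

*(i) $\mathbb P(\rho-\rho^B>t)=o(t^{-1/2})$.*

*(ii) For some $c'\in(0,1)$ and all large $t$, $\mathbb P\big(\rho>t,\ \rho^B\le(1-c')\rho\big)\ge c't^{-1/2}$.*

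*Proof.* Consider the finitely many hyperplanes $H\subset\mathbb R^k$ orthogonal to nonzero vectors $B^\top(x-x')$. Let $\mathcal K_a$ be the open cone on which $a$ is the unique best arm. The nonempty cones cover almost every $w$.

For $w\in\mathcal K_a$ and $B^\top(a-x)\perp H$, the gap of $x$ is $\|B^\top(a-x)\|\,\mathrm{dist}(w,H)$. By homogeneity, the least size of an allocation satisfying (2) for these arms alone is $\alpha_{a,H}/\mathrm{dist}(w,H)^2$. The constant $\alpha_{a,H}$ is positive if there is such an arm $x\ne a$, and zero otherwise. Define $\alpha^B_{a,H}\le\alpha_{a,H}$ in the same way for the oracle.

Dropping constraints, or adding allocations, gives

$$\max_H\frac{\alpha_{a,H}}{\mathrm{dist}(w,H)^2}\le\rho\le\sum_H\frac{\alpha_{a,H}}{\mathrm{dist}(w,H)^2}\qquad\text{on }\mathcal K_a .$$

Write $\rho=Y+R$, where $Y$ is the term of the nearest hyperplane. Write $\rho^B=Y^B+R^B$ similarly. The probability of being within distance $s$ of two hyperplanes is $O(s^2)$. So $R$ and $R^B$ are nonnegative with tails $O(1/t)$.

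Next, the limit

$$p_{a,H}=\lim_{s\to0}s^{-1}\,\mathbb P\big(w\in\mathcal K_a,\ \mathrm{dist}(w,H)\le s\big)$$

exists. To see this, write $w=\sqrt{1-z^2}\,v+zn$, with $v$ a unit vector in $H$ and $n$ a unit normal. For $v$ outside the other hyperplanes, membership in $\mathcal K_a$ is constant for small $z$ of either fixed sign. Dominated convergence applies.

The limit is positive when $H$ contains a facet of $\mathcal K_a$, and then $\alpha_{a,H}>0$ too. Hence $\mathbb P(Y>t)\sim ct^{-1/2}$ with $c=\sum_{a,H}p_{a,H}\sqrt{\alpha_{a,H}}>0$. Adding $R$ does not change this asymptotic.

If $\alpha^B_{a,H}=\alpha_{a,H}$ whenever $p_{a,H}>0$, then $\rho-\rho^B\le Y-Y^B+R$ gives (i).

Otherwise, some pair with $p_{a,H}>0$ has $\alpha^B_{a,H}\le(1-2c')\alpha_{a,H}$ and $\alpha_{a,H}>0$. The event that this pair occurs, $Y>t$ and $R^B\le c't$ has probability of order $t^{-1/2}$. This gives (ii) after decreasing $c'$. ∎

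### B.2 Proof of Theorem 5.1(a) and (b)

**Part (a).** Lemma B.1 and (T2) give $M_{\rm eff}\Rightarrow\Lambda$. For the mean, let $Z=\max_{m\ge2}\rho_m$. Then $\mathbb EM_{\rm eff}=M\,\mathbb E\psi(Z)$, where

$$\psi(z)=\mathbb E\min\{1,\rho_1/z\}=\frac1z\int_0^z\mathbb P(\rho>t)\,dt\sim2cz^{-1/2}.$$

For any $\eta\in(0,1)$ and all $z$ above some $z_0$,

$$(2-\eta)\,\mathbb P(\rho\ge z)\le\psi(z)\le(2+\eta)\,\mathbb P(\rho>z).$$

By symmetry, $M\,\mathbb P(\rho_1>Z)\le1\le M\,\mathbb P(\rho_1\ge Z)$. Also $M\,\mathbb P(Z\le z_0)\to0$. Hence $\mathbb EM_{\rm eff}\to2$, and Corollary 4.3 completes the proof.

**Part (b).** In case (i) of Lemma B.1, (T3) gives $T_{\rm ind}-T_{\rm or}=o_P(M^2)$. Since $T_{\rm ind}/M^2$ has a positive limit in distribution, both ratios tend to $1$.

In case (ii), choose $t$ so that the sum of $M-1$ complexities is at most $c'tM^2/2$ with probability at least $1/2$. For each $m$, consider the event

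$$\rho_m>tM^2,\qquad\rho^B_m\le(1-c')\rho_m,\qquad\sum_{j\ne m}\rho_j\le c'tM^2/2 .$$

These events are disjoint, and for large $M$ their union has probability at least $c'/(2\sqrt t)$. On the $m$-th event, $T_{\rm or}\le(1-c'/2)\rho_m\le(1-c'/2)T_{\rm sh}$. So neither ratio tends to $1$. ∎

### B.3 Proof of Theorem 5.1(c)

We make all hard tasks nearly parallel and nearly tied between the same two arms. Solving the hardest task then almost solves the others.

**The instance.** Fix $\eta\in(0,1/40)$ and let $B=[e_1,\dots,e_k]$. Let $\mathcal X_0$ be a finite $\eta^2$-net of the unit sphere of $\mathrm{range}(B)$ that contains $e_1,\dots,e_k$. For a small $\xi>0$, put

$$z=e_1+\xi e_2+e_{k+1},\qquad\mathcal X=\mathcal X_0\cup\{z,e_{k+2},\dots,e_d\},\qquad y=z-e_1 .$$

Assumption 3.2 holds, because only the interior point $0$ can be a repeated image. Let $U$ give weight $4$ to $z$ and to each $e_j$ with $j\ne k+1$. Then $|U|=4d$. Also $\|u\|_U\ge\|u\|$, since $u_{k+1}^2\le3((z^\top u)^2+u_1^2+u_2^2)$.

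Call a task *special* if its best arm is $e_1$ or $z$. The gap between these two arms is $\xi q_m$, where $q_m=|e_2^\top w_m|$. Let $\Delta$ be the minimum of $\xi q_m$ over special tasks.

Let $s_m$ be the minimum of $q_m$ and all gaps from the best arm of task $m$, omitting the pair $\{e_1,z\}$. Each of these gaps has the form $|v^\top w_m|$, where $v$ ranges over finitely many vectors with norms bounded below uniformly in small $\xi$. By (T3), $V:=\sum_ms_m^{-2}=O_P(M^2)$ uniformly in $\xi$. All tasks in a fixed neighborhood of $e_1$ are special, so $\Delta=O_P(\xi/M)$.

Hence there is $K$, independent of $\xi$, such that for large $M$, with probability at least $1-\eta$,

$$V\le K\xi^2/\Delta^2,\qquad\gamma\le\gamma_0 .$$

Here $\gamma_0$ depends only on the task density. Choose $\xi\le\eta^4$ with $K\xi^2\le\eta^4$, and work on this event. Then $V\le\eta^4/\Delta^2$, so $\Delta\le\eta^2s_m$ for all $m$. Relabel so that task $1$ attains $\Delta$.

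**The hardest task and the oracle.** The vector $u=2e_{k+1}-e_1$ has $y^\top u=2$ and $|x^\top u|\le1$ on $\mathcal X$. So (2) gives $\rho_1\ge4/\Delta^2$.

Differences of arms have norm at most $3$, and $\|B^\top y\|=\xi$. Thus $9s_m^{-2}U$ suffices for the oracle on task $m$, and

$$T_{\rm or}\le36dV\le9d\eta^4\rho_1\le9d\eta^4T_{\rm sh}.$$

**A certificate without $B$.** Put $p=\Delta/\eta$, so that $p\le\eta s_m$. Give each task $(\eta s_m)^{-2}U+\frac\gamma Mp^{-2}U$. In task $1$, also give weight $2/((1-20\eta)\Delta)^2$ to each of $e_1$ and $z$.

Let $\Theta'$ have rank at most $k$ and satisfy (1), and write $u_m=\theta'_m-\theta_m$. Then

$$\|u_m\|<\eta s_m,\qquad|y^\top u_1|<(1-20\eta)\Delta .$$

The first bound settles every comparison except $e_1$ against $z$ in special tasks.

Lemma A.2 gives $u_m=Bh_m+E(w_m+h_m)$ with $\|E\|\le p$. Therefore $\|h_m\|\le(\eta s_m+p)/(1-p)\le4\eta s_m$.

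For a special task, the net property gives $e_1^\top w_m+\xi\ge1-\eta^4/2$. So $\|w_m-e_1\|\le2\eta^2$ and $\|h_m\|\le\eta^2$. It follows that $\|w_m+h_m-w_1-h_1\|\le6\eta^2$. Using $\|y\|\le2$,

$$|y^\top u_m|\le|y^\top u_1|+\xi\|h_1\|+\xi\|h_m\|+12p\eta^2\le(1-4\eta)\Delta+4\eta\xi q_m\le\xi q_m .$$

So the best arms are certified. Adding the sizes of the allocations gives

$$T_{\rm sh}\le\big((1-20\eta)^{-2}+d(\gamma_0+1)\eta^2\big)\rho_1 .$$

Thus $S\ge(1-O(\eta))M_{\rm eff}$ with probability at least $1-\eta$, where the implied constant depends only on $d$ and $\gamma_0$. For every $A$, part (a) now gives

$$\liminf_M\mathbb ES\ge(1-O(\eta))\big(\mathbb E\min\{\Lambda,A\}-A\eta\big).$$

Choose $A$ large and then $\eta$ small. ∎

### B.4 Proof of Theorem 5.2

Lemmas A.3 and B.1, at tolerance zero, give $\mathbb P(\Delta_m\le t)\ge ct$ for $t\le1$ and $\Delta_{\min}^{-1}=O_P(M)$.

(a) With probability tending to one, at least $cM\varepsilon/2$ tasks have $\Delta_m\le\varepsilon$. Lemma A.3 then gives $M_{\rm eff}\ge c'M\varepsilon$. Apply Corollary 4.3.

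(b) Here $\varepsilon/\Delta_{\min}\to0$ in probability. When this ratio is below one, only the best arms are correct. Each $\rho_m$ and $\rho^B_m$ is then within a factor $(1+\varepsilon/\Delta_{\min})^2$ of its value at tolerance zero. Hence $M_{\rm eff}\Rightarrow\Lambda$, and the proof of Theorem 5.1(b) carries over. ∎

## C Proofs for Section 6

Put $b=1+\sqrt{2\log(2d)}$. Each column of $\Theta$ is distributed as $Z\sim\mathcal N(0,I_d)$. Write $a$ for its best arm, $g_x=Z_a-Z_x$ for $x\ne a$, and $\Delta=\min_{x\ne a}g_x$.

### C.1 Gaps of Gaussian Tasks

**Lemma C.1.** *Let $\nu(t)=\mathbb E\,\#\{x\ne a:g_x\le t\}$. Then $\nu(t)\le e^{2bt}-1$ for all $t\ge0$. Also $\mathbb P(\Delta>K/b)\le e^{-K/2}+o(1)$ as $d\to\infty$.*

*Proof.* Let $\phi$, $\Phi$ and $\bar\Phi$ be the Gaussian density, distribution function and tail. The hazard rate $h=\phi/\bar\Phi$ is increasing, with $z\le h(z)\le1+|z|$. We have

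$$\nu(t)=d(d-1)\int\phi(z)\Phi(z)^{d-2}\big(\bar\Phi(z-t)-\bar\Phi(z)\big)\,dz .$$

Now $\bar\Phi(z-t)\le\bar\Phi(z)e^{th(z)}$. Also, $d(d-1)\phi\,\Phi^{d-2}\bar\Phi$ is the density of the second largest coordinate $Z_{(2)}$. By (T4),

$$\nu(t)\le\mathbb Ee^{t(1+\|Z\|_\infty)}-1\le e^{bt+t^2/2}-1 .$$

This proves the first claim for $t\le2b$. For larger $t$, use $\nu(t)\le d-1$.

Given $Z_{(2)}=z$, the probability that $\Delta>t$ is $\bar\Phi(z+t)/\bar\Phi(z)\le e^{-tz}$. Finally, $Z_{(2)}\ge b/2$ with probability tending to one. ∎

The tasks are dependent through $F$, so we need an estimate conditional on $F$.

**Lemma C.2.** *For every $\beta>0$ there is $C$ such that $\mathbb P(\Delta_{\min}\le C/(Mb))\ge1-\beta$ for all $k\ge2$ and $d,M\ge C$.*

*Proof.* Let $(w,v)$ be a uniformly random orthonormal pair. Then $Z=Fw$ and $Z'=Fv$ are independent standard Gaussian vectors. On the great circle through $w$ and $v$, arm $x$ first ties with $a$ at angular distance $\arctan(g_x/|Z'_x-Z'_a|)$ from $w$. Let $\Delta^+\ge\Delta$ be the gap of the arm whose tie is nearest.

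*Step 1: for some $K=K(\beta)$ and large $d$, $\mathbb P(\Delta^+>K/b)\le\beta/4$.* Given $Z$, each $Z'_x-Z'_a$ is $\mathcal N(0,2)$. By Lemma C.1, there is $c>0$ such that the runner-up satisfies

$$|Z'_x-Z'_a|\ge cb\,g_x\tag{4}$$

with probability at least $1-\beta/8$. Lemma C.1 also gives $\mathbb E\sum_{x\ne a}e^{-3bg_x}\le2$. For $K\ge16/c^2$, the probability that some arm with $g_x>K/b$ satisfies (4) is at most

$$\mathbb E\sum_{g_x>K/b}2e^{-c^2b^2g_x^2/4}\le2e^{-K}\,\mathbb E\sum_{x\ne a}e^{-3bg_x}\le4e^{-K}.$$

If the runner-up satisfies (4) and no such arm does, then $\Delta^+\le K/b$. Take $K$ large.

*Step 2: passing to smaller gaps.* Condition on $F$ and on the circle. Then $w$ is uniform on the circle. Split the circle into arcs with a constant best arm, and cut each arc at its midpoint.

On each half arc, $\Delta^+=r\sin\varphi$. Here $r$ is constant, and $\varphi\le\pi/2$ is the distance to the end of the original arc. Use $2\varphi/\pi\le\sin\varphi\le\varphi$ and average over the circle. For $t\le K/b$, this gives

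$$\mathbb P(\Delta\le t\mid F)\ge\frac{2bt}{\pi K}\,\mathbb P(\Delta^+\le K/b\mid F).$$

By Step 1 and Markov's inequality, the last probability is at least $1/2$, except on an event of probability at most $\beta/2$. The tasks are independent given $F$, so

$$\mathbb P(\Delta_{\min}>t)\le\beta/2+e^{-Mbt/(\pi K)}.$$

Take $t=\pi K\log(2/\beta)/(Mb)$. ∎

### C.2 Proof of Theorem 6.1

All constants below depend only on $\beta$. Put $\sigma=b/32$. Let $R_m$ be the difference between the largest and smallest rewards of task $m$. Let $V$ be the sum of $g^{-2}$ over all gaps $g\in(0,\sigma]$ in all tasks.

**A good event.** With probability at least $1-\beta$, the following all hold.

1. $\Delta_{\min}\asymp1/(Mb)$.
2. $V\lesssim M^2b^2+d/b^2$.
3. $\frac1M\sum_mR_m^2\lesssim b^2$.
4. $\gamma\le4k$, $\sigma_{\min}(F)\ge\sqrt d/2$, and every row of $F$ has norm at most $\ell:=\sqrt k+2b$.

Item 1 follows from Lemma C.2 and a union bound, using $\nu(t)\le7bt$ for $t\le1/b$.

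For item 2, we may ignore gaps below $t_0=c/(Mb)$, by item 1. In one task, gaps in $[t_0,1/b]$ contribute $O(b/t_0)$ in expectation, by integration by parts. Gaps in $(1/b,\sigma]$ contribute at most $b^2e^{b^2/16}\le b^2d^{1/4}$ for large $d$. Sum over the tasks, and use $Mb^2d^{1/4}\le M^2b^2+b^2\sqrt d$ and Markov's inequality.

Item 3 follows from $\mathbb ER_m^2\le4\,\mathbb E\|Z\|_\infty^2\lesssim b^2$. Item 4 follows from (T4).

**Bounds on $T_{\rm ind}$.** For the canonical basis, (2) reads $1/N(a)+1/N(x)\le g_x^2$. Hence

$$\sum_{x\ne a}g_x^{-2}\le\rho_m\le4\sum_{x\ne a}g_x^{-2}.$$

So $T_{\rm ind}\le4V+4Md/\sigma^2$. In the other direction, $T_{\rm ind}\ge\Delta_{\min}^{-2}\gtrsim M^2b^2$. By item 3 and Jensen's inequality, also $T_{\rm ind}\ge(d-1)\sum_mR_m^{-2}\gtrsim Md/b^2$.

**Lower bound on $T_{\rm sh}$.** Lemma A.1 gives $T_{\rm sh}\ge\max_m\rho_m\gtrsim M^2b^2$.

Now take any certificate, and put $Q_x=\sum_mN_m(x)w_mw_m^\top$. Adding $\pm v$ to row $x$ of $F$ keeps the rank at most $k$ and makes the left side of (1) equal to $v^\top Q_xv$. If $|v^\top w_m|>R_m$, one of the two signs makes the answer incorrect. Therefore

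$$(v^\top w_m)^2\le R_m^2\,v^\top Q_xv\qquad\text{for all }v,\ m.$$

Since the $w_m$ span $\mathbb R^k$, the matrix $Q_x$ is invertible and $w_m^\top Q_x^{-1}w_m\le R_m^2$. Averaging over $m$ gives $\mathrm{tr}\,Q_x^{-1}\lesssim kb^2$. Hence

$$\sum_m|N_m|=\sum_x\mathrm{tr}\,Q_x\ge\sum_x\frac{k^2}{\mathrm{tr}\,Q_x^{-1}}\gtrsim\frac{dk}{b^2}.$$

**Upper bound on $T_{\rm sh}$.** For each gap $g\le\sigma$, put weight $2/g^2$ on the two arms involved. This costs $4V$ and settles those comparisons. In addition, give every task–arm pair the weight

$$n_0=\frac{C_0}{\sigma^2}\Big(\frac{\ell^2}d+\frac kM\Big),$$

where $C_0$ is a large absolute constant.

Let $\Theta'$ have rank at most $k$ and satisfy (1). Then $D=\Theta'-\Theta$ has $\|D\|_F<n_0^{-1/2}$. The matrix $E=DW^+$ satisfies

$$\|E\|\le2\sqrt{k/M}\,\|D\|_F\le\sigma/8\le\sqrt d/4 .$$

So $\sigma_{\min}(F+E)\ge\sqrt d/4$. As in Lemma A.2, $\theta'_m=(F+E)(w_m+h_m)$ for some $h_m$. Column $m$ of $D$ is then $(F+E)h_m+Ew_m$. For $M\ge4k$, this gives $\|h_m\|\le8\|D\|_F/\sqrt d$. Consequently,

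$$|D_{xm}|\le(\ell+\|E\|)\|h_m\|+\|E\|\le\frac{16\ell\|D\|_F}{\sqrt d}+\frac\sigma8\le\frac\sigma2 .$$

This settles all gaps above $\sigma$. The total size is

$$4V+Mdn_0\lesssim M^2b^2+\frac{M\ell^2+dk}{b^2}\lesssim M^2b^2+\frac{dk}{b^2}.$$

Since $b^2\asymp\log d$, both estimates follow. Dividing them, and using $M\ge k$, gives the formula for $S$. ∎

## D Technical Tools

**(T1)** (Kiefer and Wolfowitz, 1960.) There is an allocation $N^G$ with $|N^G|=d$ and $|x^\top u|\le\|u\|_{N^G}$ for all $x\in\mathcal X$ and $u\in\mathbb R^d$. In particular, $\|u\|_N^2\le|N|\,\|u\|^2_{N^G}$ for every $N$.

**(T2)** (Darling, 1952; LePage et al., 1981.) If $Z_m\ge0$ are i.i.d. with $\mathbb P(Z_1>t)\sim ct^{-1/2}$, then

$$\frac1{c^2M^2}\Big(\sum_{m\le M}Z_m,\ \max_{m\le M}Z_m\Big)\Rightarrow\Big(\sum_i\Gamma_i^{-2},\ \Gamma_1^{-2}\Big).$$

**(T3)** For i.i.d. $Z_m\ge0$, Markov's inequality gives

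$$\mathbb P\Big(\sum_{m\le M}Z_m>sM^2\Big)\le M\,\mathbb E\min\{1,Z_1/(sM^2)\}.$$

The right side is at most $2C/\sqrt s$ if $\mathbb P(Z_1>t)\le Ct^{-1/2}$. It tends to zero as $M\to\infty$ if the tail is $o(t^{-1/2})$.

**(T4)** For a standard Gaussian vector $Z$ and a $1$-Lipschitz function $f$, Gaussian concentration gives $\mathbb Ee^{t(f(Z)-\mathbb Ef(Z))}\le e^{t^2/2}$. In $\mathbb R^d$, we have $\mathbb E\|Z\|_\infty\le\sqrt{2\log(2d)}$.

Let $A$ be an $n\times k$ matrix with independent rows that are standard Gaussian or uniform on the sphere of radius $\sqrt k$. Then $\sigma_{\min}(A)\ge\sqrt n-C(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C$ (Vershynin, 2018, Theorem 4.6.1).
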